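# Dynamic Portfolio Optimization with Transaction Costs and Predictable Returns: A Quasi-Polynomial Approximation Scheme for a Fixed Number of Market States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic portfolio optimization with proportional transaction costs, no short positions, and predictable returns. Returns are bounded, take finitely many values, and are driven by a Markov chain with $k$ states. We measure a strategy by its loss relative to the frictionless solution, which we take as given.

For power utility with relative risk aversion at least one and a memoryless random horizon, we construct a randomized strategy whose loss is at most $1+\varepsilon$ times the minimal loss, plus $\varepsilon$ times the fee rate. Fix $k$, $\varepsilon$, the risk aversion, and bounds on the returns and on the minimal loss. The running time is then quasi-polynomial in the number of assets, the number of outcomes, the horizon scale, and the inverse fee rate. We assume nothing about the correlations among assets or the persistence of the market state.

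For logarithmic utility and an irreducible chain, we also approximate the minimal loss in long-run growth, and no bound on that loss is needed. All running times are exponential in $k$.

The proof inserts fictitious loops into the path of the market state and averages them out. The resulting strategy is nearly optimal and can be approximated by a kernel method.

Subject Classifications: Dynamic Programming, Portfolio Optimization, Analysis of Algorithms

## 1. Introduction

Transaction costs make every holding a state variable. With one risky asset, the portfolio problem is well understood (Constantinides 1979, Davis and Norman 1990). With many assets, grid methods require exponential work (Akian, Menaldi and Sulem 1996; Cai, Judd and Xu 2020), and the small-cost limit is itself a high-dimensional control problem (Possamaï, Soner and Touzi 2015). The explicit solution of Gârleanu and Pedersen (2013) requires quadratic costs and no constraints.

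Brown and Smith (2011) approach the problem with heuristics built on the frictionless solution. They evaluate these heuristics using the information relaxation bounds of Brown, Smith and Sun (2010). Their gaps are often small, but nothing guarantees this, and a small gap can be large relative to the effect being measured. In one of their experiments with predictable returns, the frictionless certainty equivalent return is 7.34%. After tuning, the best strategy earns 6.20% and the best bound is 6.73%. The loss from transaction costs is therefore located only between 0.61 and 1.14 percentage points.

In this paper, we show that this loss can be nearly minimized with work that is subexponential in both the number of assets and the horizon. We consider proportional costs, no short positions, bounded returns, and a Markov market with $k$ states and $S$ outcomes in total. The discretized predictable market of Brown and Smith has this form, with $k=19$. Like their heuristics, our algorithm starts from the frictionless solution. There are two main results.

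- **Power utility (Theorem 2.2).** Suppose that relative risk aversion is at least one, fee rates are at most $\delta\le 1/2$, and the problem ends with probability at least $1/T$ in each period. If the minimal loss is $L$, we achieve loss at most $(1+\varepsilon)L+\varepsilon\delta$. With $n$ risky assets, the work per period is
$$\exp\Big(C\,\frac{k\log 2k}{\varepsilon}\,\log^2\frac{2nST}{\varepsilon\delta}\Big),$$
where $C$ depends only on risk aversion and on bounds for the returns and the minimal loss.

- **Logarithmic utility (Theorem 5.1).** Suppose that the chain is irreducible and the minimal loss in long-run growth is $\ell$. We achieve $(1+\varepsilon)\ell+\eta$ in time quasi-polynomial in $nS/\eta$, for fixed $k$, $\varepsilon$ and return bound. We also give a version for fixed horizons, with additive error $O(\delta/\varepsilon)$.

Neither running time involves the mixing time of the chain or the conditioning of a covariance matrix.

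The general guarantees we know for multistage convex programs do not give these results. The bounds for scenario trees and nested stochastic approximation are exponential in the horizon (Shapiro 2006, Lan and Zhou 2021). Those for stochastic dual dynamic programming are exponential in the dimension (Lan 2022). Barros et al. (2026) remove the dimension for deterministic problems, with a bound doubly exponential in the horizon.

The closest results are those of Zhang and Jaillet (2025) and, for packing problems, Cetin, Chen and Goldberg (2025). They allow arbitrary dependence over time and achieve additive error $\eta$ per period with work $\exp(\mathrm{poly}(1/\eta))$. To resolve a loss of $\ell$ per period, we would need $\eta=\varepsilon\ell$, which makes that work exponential in a power of $1/\ell$. For our narrower model, the work is quasi-polynomial in $1/\ell$.

Several ingredients come from elsewhere. The normalization in §2 uses the numeraire portfolio (Long 1990) and the myopic change of measure (Guasoni and Robertson 2012). That randomization makes functions easy to approximate is a familiar principle for independent variables (Linial, Mansour and Nisan 1993; Blais, O'Donnell and Wimmer 2010). Erasing loops from Markov paths goes back to Lawler (1980) and Wilson (1996). Our kernel is of the rational type studied by Cortes, Haffner and Mohri (2004). Replacing a difficult class of functions with a large ball in a kernel space follows Shalev-Shwartz, Shamir and Sridharan (2011).

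Our contributions are (i) an averaging operation on trading strategies that preserves self-financing exactly and costs only a fraction of the *loss*, and (ii) a bound showing that this operation smooths strategies however slowly the market state moves.

We describe the model and state the main theorem in §2. We introduce the averaging operation in §3 and the algorithm in §4. In §5, we consider fixed and infinite horizons. Proofs are in the appendix.

## 2. The Portfolio Optimization Model

There are $n$ risky assets and cash, which is asset $0$. The market state lies in a set $Z$ with $k$ elements. There are $S$ *outcomes*. Each outcome $e$ has an origin in $Z$, a destination $z(e)\in Z$, a probability $P(e)>0$, and gross returns
$$r(e)\in[R^{-1/2},R^{1/2}]^{n+1},\qquad r_0(e)\ge1 .$$
Let $\mathcal E_z$ be the set of outcomes with origin $z$. On arriving in state $z$, the investor first learns whether the problem ends. This happens with probability
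$$\alpha(z)=1-\sum_{e\in\mathcal E_z}P(e)\ \ge\ 1/T .$$
If the problem continues, the investor trades and then observes the outcome. A *path* $\omega$ is a finite sequence of consecutive outcomes from the initial state. Its length is $|\omega|$.

The fee rates for buying and selling satisfy $0\le\delta_i^\pm\le\delta$, where $\delta\in(0,1/2]$ and $\delta_0^\pm=0$. Changing the holdings by $a\in\mathbb R^{n+1}$ requires the outlay
$$c(a)=\mathbf 1'a+\sum_i\big(\delta_i^+a_i^++\delta_i^-a_i^-\big),\qquad a^\pm=\max(\pm a,0).$$
The function $c$ is convex, positively homogeneous, and nondecreasing in each coordinate. Given pre-trade holdings $x_t$, the post-trade holdings $h_t$ must satisfy
$$h_t\ge0,\qquad c(h_t-x_t)\le0,\qquad x_{t+1}=r_{t+1}\cdot h_t, \tag{1}$$
where $\cdot$ is the componentwise product. A strict budget inequality means that money is discarded. Wealth is $w_t=\mathbf 1'x_t$, with $x_0=x\ge0$ and $w_0=1$. We write $w_{\rm end}$ for wealth when the problem ends.

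Relative risk aversion is $\gamma\ge1$. Put $p=\gamma-1$. The investor minimizes the expected disutility $\mathbb E\,d(w_{\rm end})$, where
$$d(w)=\frac{w^{-p}-1}{p}\quad(p>0),\qquad d(w)=-\log w\quad(p=0).$$
We will use the identity $d(ab)=d(a)+a^{-p}d(b)$ and the inequalities $d(w)\ge-\log w\ge1-w$.

The *loss* of a strategy is the logarithm of the ratio of the optimal frictionless certainty equivalent to the strategy's certainty equivalent. For a randomized strategy, expectations include its internal randomness.

### 2.1. Normalizing by the Frictionless Model

For $p>0$, the frictionless Bellman equation is
$$\psi(z)=\alpha(z)+\min_{\theta\ge0,\ \mathbf 1'\theta=1}\ \sum_{e\in\mathcal E_z}P(e)\,(\theta'r(e))^{-p}\,\psi(z(e)).$$
Its right side maps $[0,1]^Z$ continuously into itself, so there is a solution with $\alpha\le\psi\le1$. Let $\theta_z$ attain the minimum. For $p=0$, let $\psi=1$ and let $\theta_z$ maximize the expected one-period log return. For $e\in\mathcal E_z$, define
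$$Q(e)=P(e)\,(\theta_z'r(e))^{-p}\,\frac{\psi(z(e))}{\psi(z)},\qquad \hat r(e)=\frac{r(e)}{\theta_z'r(e)}\in[1/R,R]^{n+1}.$$
Under $Q$, the problem ends in state $z$ with probability $\alpha(z)/\psi(z)\ge1/T$. The first-order condition for $\theta_z$ is
$$\sum_{e\in\mathcal E_z}Q(e)\,\big(\hat r(e)-\mathbf 1\big)\le0 . \tag{2}$$
The same optimality condition makes the frictionless gradient penalty of Brown and Smith dual feasible. We will use it to construct a strategy.

Let $\hat w$ be wealth divided by frictionless wealth. It is generated by (1) with returns $\hat r$, and (2) makes it a $Q$-supermartingale. Multiplying the $Q(e)$ along a path gives
$$\mathbb E_P\,w_{\rm end}^{-p}=\psi(z_0)\,\mathbb E_Q\,\hat w_{\rm end}^{-p}.$$
Jensen's inequality now confirms that $\theta$ is optimal without costs. A strategy has loss $\lambda$ exactly when $\mathbb E_Q\,d(\hat w_{\rm end})=d(e^{-\lambda})$. Both conclusions also hold for $p=0$.

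From now on we work in the normalized market. We drop the hats, take expectations under $Q$, and write $\alpha$ for the ending probabilities under $Q$. This market is the input to our algorithms. We count real arithmetic operations, powers, logarithms and random draws at unit cost.

### 2.2. The Main Result

Let $L(z,x)$ be the minimal loss from state $z$ and portfolio $x$, and put $v(z,x)=d(e^{-L(z,x)})$. We assume that we are given a number $\bar L$ with $L(z,x)\le\bar L$ for all $(z,x)$. For example, $\bar L=1$ is valid whenever transaction costs reduce the optimal certainty equivalent by at most 63% from every initial condition. Put
$$\mu=e^{p\bar L},\qquad \Delta=\log\frac{1+\delta}{1-\delta}\in[\delta,3\delta].$$
Unless we say otherwise, $C$ denotes a constant that depends only on $(\gamma,R,\bar L)$ and may change from line to line.

**Proposition 2.1.** ***Properties of the portfolio optimization model.***

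1. *An optimal strategy exists. Its continuation after every path is optimal, and it never discards money. Any strategy that does not discard money has $w_{t+1}/w_t\in[1/(3R),R]$.*
2. *$L(z,x)\ge0$ and $|L(z,x)-L(z,x')|\le\Delta$.*
3. *If $\sigma$ is the first visit to a set of states, then under an optimal strategy*
$$v(z,x)\ \ge\ \mathbb E\big[w_\sigma^{-p}\,v(z_\sigma,x_\sigma/w_\sigma);\ \text{the set is visited}\big].$$
4. *There is $\beta\in(0,1]$, depending only on $(\gamma,R,\bar L)$, such that under an optimal strategy*
$$\mathbb E\sup_t\big(w_t^{1+\beta}+w_t^{-p-\beta}\big)\le C .$$

**Theorem 2.2.** ***Approximation scheme.*** *Consider the model above, with a given bound $\bar L$. Let $\varepsilon\in(0,1]$ and $N=2nST/(\varepsilon\delta)$. There is a randomized feasible strategy whose loss from every initial condition $(z,x)$ is at most*
$$(1+\varepsilon)L(z,x)+\varepsilon\delta .$$
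*It uses at most $\exp\big(C\varepsilon^{-1}k\log(2k)\log^2N\big)$ operations per period.*

The strategy also supplies a bound on all other strategies. If its loss is $\lambda$, then no strategy has loss below $(\lambda-\varepsilon\delta)/(1+\varepsilon)$.

## 3. Phantom Loops

An optimal strategy may depend on the history in a complicated way. We will replace it with a nearly optimal strategy that depends on the history smoothly. The construction in this section is used only in the analysis; the algorithm never computes an optimal strategy.

### 3.1. The Construction

To draw a *loop at $z$*, run the market from $z$ until it first returns to $z$ or ends. If it ends, append a *jump* symbol $\star_z$, which resets the state to $z$.

Fix $q\in(0,1)$. A *flag* is an independent coin that is raised with probability $q$. At each of the $|\omega|+1$ nodes of a path $\omega$, flip flags until one is not raised. Insert an independent loop at that node for each raised flag. We call the inserted outcomes *phantoms*. The result is a *word* $\omega'$ consisting of outcomes and jumps. Let $K(\omega,\omega')$ be its probability, and write
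$$Kf(\omega)=\sum_{\omega'}K(\omega,\omega')f(\omega').$$

The jumps divide a word into *episodes*. A *simulated investor* sees the word but does not see which outcomes are phantoms. In each episode she follows an optimal strategy for the state and holdings with which that episode begins. At a jump, her holdings carry over unchanged. Let $w^*(\omega')$ be her wealth after $\omega'$, and let $h^*(\omega')$ be the holdings she would then choose. If the episode is certain to end, she does not trade.

The real investor holds the average
$$\bar h(\omega)=Kh^*(\omega). \tag{3}$$

**Proposition 3.1.** ***Feasibility of the averaged strategy.*** *The strategy $\bar h$ satisfies (1). Its wealth $\bar w$ satisfies $\bar w(\omega)\ge Kw^*(\omega)$ for every path $\omega$.*

By (2), phantom returns cannot increase any holding on average. The trades made during phantom periods can be combined into a single real trade, and netting them can only save fees. Since each loop returns to its starting state, the two investors always agree on the forecast for the next real return.

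### 3.2. The Cost of Averaging

A phantom loop may be very long, so it is not obvious that inserting loops is cheap. To see why it is, generate the word in a different order.

Draw a complete episode and attach a flag to each of its dates. Read the episode from the beginning. Outside a loop, a raised flag in state $y$ starts a phantom loop, which lasts until the next visit to $y$. An unraised flag makes the next event real. If the episode ends inside a loop at $y$, jump to $y$ and draw another episode. Otherwise the real problem has ended.

An episode can end inside a loop at $y$ only if the flag at its *last* visit to $y$ was raised. Hence
$$\mathbb P\big(\text{jump to }y\mid\text{the episode and everything before it}\big)\le q\,\mathbf 1\{\text{the episode visits }y\}. \tag{4}$$
The chance of a further episode is therefore at most $kq$, whatever the length of the episode or the transition probabilities.

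**Proposition 3.2.** ***Loss of the averaged strategy.*** *There is a constant $C_1=C_1(\gamma,R,\bar L)\ge2$ with the following property. If $\varepsilon\in(0,1]$ and $q=\varepsilon/(C_1k)$, then:*

1. *$\mathbb E\,d(\bar w_{\rm end})\le v(z,x)+\varepsilon\,(v(z,x)+\Delta)$.*
2. *The simulation contains more than $j$ jumps with probability at most $2^{-j}$.*
3. *$\mathbb E\sup\big((w^*)^{1+\beta}+(w^*)^{-p-\beta}\big)\le C$, where the supremum is over the whole simulation.*

## 4. Computing a Trading Strategy

We now identify a class of functions that approximately contains $\bar h$ and over which we can optimize.

### 4.1. The Loop Kernel

Fix the initial state. Give a path the weight $m(\omega)=\prod_jQ(\omega_j)$, which is the probability of reaching it. These weights sum to at most $T$. Define the weight $m'(\omega')$ of a word in the same way, with a factor $\alpha(y)$ for each jump made from a state $y$.

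A *scanner* reads a word and deletes loops at random. It begins *free*. When it is free in state $y$, it flips a flag before reading the next symbol.

- If the flag is not raised, it copies the next outcome to its output. If the word is finished, it accepts. If the next symbol is a jump, it rejects.
- If the flag is raised, it skips symbols through the first return to $y$ or the first $\star_y$, and then becomes free. It rejects if it first meets a different jump or the end of the word.

Let $D(\omega',\omega)$ be the probability that the scanner accepts $\omega'$ with output $\omega$. Consider any way of parsing $\omega'$ as $\omega$ with $j$ inserted loops. It contributes $q^j(1-q)^{|\omega|+1}$ to $D(\omega',\omega)$. It contributes the same amount, multiplied by $m'(\omega')/m(\omega)$, to $K(\omega,\omega')$. Thus
$$m(\omega)K(\omega,\omega')=m'(\omega')D(\omega',\omega). \tag{5}$$

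The rows of $K$ sum to one, and those of $D$ sum to at most one. By (5) and Jensen's inequality, $K$ is a contraction from $L^2(m')$ to $L^2(m)$, and its adjoint is $D$. Therefore $G=KD$ is a positive semidefinite contraction on $L^2(m)$. For an even integer $J$, define the *loop kernel*
$$\Gamma(\omega,\upsilon)=\frac{G^J(\omega,\upsilon)}{m(\upsilon)}=\langle\Phi_\omega,\Phi_\upsilon\rangle_{L^2(m)},\qquad \Phi_\omega=\frac{G^{J/2}\mathbf 1_\omega}{m(\omega)} .$$

**Proposition 4.1.** ***Properties of the loop kernel.*** *Let $H\ge2$ be an integer, and suppose that $(1-q)^J\le1/(SH^2)$.*

1. *For every vector-valued $f\in L^2(m')$ and every $\zeta\in(0,1)$, there is $a\in L^2(m)$ with*
$$\|G^{J/2}a-Kf\|\le\zeta\|f\|,\qquad \|a\|\le\zeta^{-J}\|f\| .$$
2. *$\sum_{|\omega|<H}m(\omega)\,\Gamma(\omega,\omega)\le3H$.*
3. *For paths of length less than $H$, $\Gamma(\omega,\upsilon)$ can be computed in $(SH)^{O(1)}(2k)^{O(J)}$ operations.*

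Part 2 is the main estimate. An original outcome survives $J$ rounds of insertion and deletion with probability at most $(1-q)^J$. Every other output symbol behaves like a fresh draw from the market. This requires $J$ to be only of order $q^{-1}\log(SH)$, and the market itself need not mix.

### 4.2. Tracking a Plan

An approximation to $\bar h$ need not be self-financing. We therefore call any function $g$ from paths to $\mathbb R^{n+1}$ a *plan*, and we turn plans into feasible trades as follows.

Fix a floor $\varphi\in(0,1/3)$ and a length $H$. An *attempt* begins with wealth normalized to $W_0=1$. After path $\omega$, the investor rebalances, without discarding money, to holdings proportional to $g(\omega)^+$. If this vector is zero, she holds cash. The attempt *fails* on arrival at date $s$ if her wealth satisfies $W_s<\varphi$ or if $s=H$.

The *score* $Y$ of the attempt is $d(W_{\rm end})$ if the problem ends without a failure. Otherwise it is
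$$Y_0=d\big(\varphi\,e^{-\bar L-1}/(3R)\big).$$

The score is not convex in the plan, so we bound it by a function that is. Suppose that the problem ends after $t<H$ outcomes. Let $g_s$ be the value of the plan after the first $s$ outcomes, and put
$$y_0=x,\qquad y_s=r_s\cdot g_{s-1},\qquad V=\sum_{s<t}\Big(c(g_s-y_s)^++2\|g_s^-\|_1\Big).$$
Let $\tilde d(w)=\max\{d(w),d(R^H)\}$ for $w\ge\varphi$, and extend $\tilde d$ below $\varphi$ by its tangent line. With $U=Y_0+H\log R+\varphi^{-p}$, define
$$F(g)=\tilde d(\mathbf 1'y_t)+U\sum_{s=1}^t\Big(3-\frac{\mathbf 1'y_s}{\varphi}\Big)^++\frac{2U}{\varphi}\,V . \tag{6}$$
If the path reaches length $H$, set $F(g)=Y_0$. For each path, $F$ is a convex function of $(g_0,\dots,g_{t-1})$ with explicit subgradients.

**Proposition 4.2.** ***Convex bound on the score.*** *For every plan and every path, $Y\le F(g)$.*

### 4.3. The Strategy

At the start of an attempt, we minimize $\mathbb E\,F(G^{J/2}a)$ over $a$ by stochastic subgradient descent on simulated paths. Since $(G^{J/2}a)(\omega)=\langle a,\Phi_\omega\rangle$, each iterate is a finite combination of the vectors $\Phi_\omega$. The method therefore needs only values of $\Gamma$, as in Kivinen, Smola and Williamson (2004).

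We track the resulting plan. If the attempt fails, we start a new one from the current state and portfolio, with fresh randomness.

In the appendix, we choose parameters for which $J$ is $O(\varepsilon^{-1}k\log N)$ and $\log(1/\zeta)$ is $O(\log(2k)\log N)$. The running time is governed by the factor $\zeta^{-J}$ in Proposition 4.1. This gives Theorem 2.2.

## 5. Fixed and Infinite Horizons

Now suppose that utility is logarithmic and that the market never ends, so the outcome probabilities from each state sum to one. The other assumptions of §2 remain in force, except that no bound $\bar L$ is given. The investor starts with cash in a given state. Let $L_\tau$ be the minimal loss over $\tau$ periods, and let
$$\ell=\liminf_{\tau\to\infty}L_\tau/\tau .$$
No strategy can have a long-run loss rate below $\ell$.

**Theorem 5.1.** ***Growth-optimal investment.*** *Let $\varepsilon,\eta\in(0,1]$. There are randomized algorithms with the following guarantees, each holding with probability at least $0.99$. Here $C$ depends only on $(\varepsilon,R)$, and $C_0$ is an absolute constant.*

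1. *For a fixed horizon $\tau$, the algorithm finds a strategy with loss at most $(1+\varepsilon)L_\tau+C_0\delta/\varepsilon$. Finding and running it takes at most*
$$\exp\big(Ck\log(2k)\log^2(2nS\tau/\delta)\big)$$
*operations.*
2. *If the chain is irreducible, the algorithm finds a strategy whose long-run loss rate is at most $(1+\varepsilon)\ell+\eta$. Finding it, and running it for one period, takes at most*
$$\exp\big(Ck\log(2k)\log^2(2nS/\eta)\big)$$
*operations.*

When $\ell>0$, any choice $\eta\le\varepsilon\ell$ makes the second guarantee purely multiplicative.

To obtain these results, we divide time into episodes using artificial ending probabilities and apply Theorem 2.2 within each episode. A single ending probability need not work, because the loss may be concentrated in rare but persistent states. We let the probability depend on the state. It is chosen so that every episode has bounded minimal loss, while restarts add only a small fraction to the total.

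## 6. Conclusion

For a fixed number of market states, the portfolio problems studied here can be approximated on the scale of the transaction cost loss, without work exponential in the number of assets or in the horizon. The first-order condition of the frictionless model makes fictitious market loops harmless, and averaging over those loops gives a strategy that convex optimization can approximate.

The result concerns complexity. Its constants are large, and we do not propose the algorithm as a practical replacement for the heuristics of Brown and Smith. The running time is exponential in $k$, so fine discretizations of continuous predictors are not handled efficiently. For risk aversion greater than one, we have treated only random horizons. We do not know whether a polynomial-time scheme exists for fixed $k$ and $\varepsilon$.

## A. Appendix

### A.1. Proofs for Sections 2 and 3

We hold wealth constant after the problem ends. Conditioning at a date refers to the moment of arrival, before the investor learns whether the problem ends at that date. Let $\vartheta$ be the number of outcomes before the end.

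**Proof of Proposition 2.1.**

*Part 1.* There are countably many paths, and the feasible holdings after each path are bounded. The feasible strategies therefore form a compact set in the product topology. Since $d(w_{\rm end})\ge-\vartheta\log R$, Fatou's lemma shows that the objective is lower semicontinuous. It is finite for a strategy that converts to cash, so a finite minimum is attained.

Every path has positive probability. A suboptimal continuation could therefore be improved, and so could a trade that discards money.

For $h,x\ge0$, we have
$$c(h-x)\le(1+\delta)\mathbf 1'h-(1-\delta)\mathbf 1'x. \tag{7}$$
Thus $c(h-x)=0$ implies $\mathbf 1'h\ge e^{-\Delta}\mathbf 1'x\ge\mathbf 1'x/3$. This gives the bounds on $w_{t+1}/w_t$.

*Part 2.* Wealth is a supermartingale, so Jensen's inequality gives $L\ge0$. By (7), $c(e^{-\Delta}x'-x)\le0$. Subadditivity then lets an investor starting from $x$ follow any strategy for $x'$, scaled by $e^{-\Delta}$.

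*Part 3.* Apply $d(ab)=d(a)+a^{-p}d(b)$ at time $\sigma\wedge\vartheta$. The continuation is optimal, and $\mathbb E\,d(w_{\sigma\wedge\vartheta})\ge0$ by Jensen's inequality.

*Part 4.* This is a reverse Hölder argument in the manner of Coifman and Fefferman (1974). Put $a=2\bar L+2$ and $b=\log(3R)$. Let $\sigma_0=0$. Let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $|\log(w_t/w_{\sigma_j})|>a$, or $\infty$ if there is none.

Condition on the history at a finite $\sigma_j$, and put $X=w_{\sigma_{j+1}\wedge\vartheta}/w_{\sigma_j}$. Then $\mathbb EX\le1$. The continuation has loss at most $\bar L$, so Jensen's inequality gives $\mathbb E\log(w_{\rm end}/w_{\sigma_j})\ge-\bar L$. Since $\log w$ is a supermartingale, $\mathbb E\log X\ge-\bar L$ as well. Hence
$$\mathbb E[X-1-\log X]\le\bar L .$$
The integrand is nonnegative and is at least $|\log X|-1$. It follows that $\sigma_{j+1}=\infty$ with conditional probability at least $1/2$.

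Consider the two cases
$$\iota=1,\ \ M_t=w_t,\qquad\text{and}\qquad \iota=-p,\ \ M_t=\mathbb E_t\,w_{\rm end}^{-p}.$$
In each case $M$ is a nonnegative supermartingale with $w_t^\iota\le M_t\le\mu w_t^\iota$. If $\sigma_{j+1}=\infty$, its final value is at least $e^{-\gamma a}M_{\sigma_j}/\mu$. With $c_0=e^{-\gamma a}/(2\mu)$, optional stopping and induction give
$$\mathbb E[M_{\sigma_j};\ \sigma_j<\infty]\le\mu(1-c_0)^j .$$
For $\sigma_j\le t<\sigma_{j+1}$, we have $w_t^\iota\le e^{\gamma a}M_{\sigma_j}$ and $|\log w_t|\le(j+1)(a+b)$. Therefore
$$\mathbb E\sup_t w_t^\iota e^{\beta|\log w_t|}\le\mu e^{\gamma a}\sum_{j\ge0}(1-c_0)^je^{\beta(j+1)(a+b)} .$$
The sum is finite for $\beta=c_0/(2(a+b))$. □

**Proof of Proposition 3.1.** Fix $\omega$. Let $X$ and $X'$ be the simulated pre-trade holdings before and after the loops inserted at the last node of $\omega$.

If $\omega=\omega^-e$, the earlier insertions do not depend on $e$. Hence $\mathbb EX=r(e)\cdot\bar h(\omega^-)$, which is the real investor's pre-trade position. If $\omega$ is empty, then $X=x$.

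Summing over the phantom outcomes at this node gives
$$X'-X=\sum_j(h_j-x_j)+\sum_j(r_{j+1}-\mathbf 1)\cdot h_j .$$
Both sums are absolutely integrable. Indeed, by (2), expected wealth on the event that a loop is still running falls by a factor of at least $1-1/T$ per step. Expected wealth does not increase across loops, and the number of loops has finite mean.

By (2), the second sum has nonpositive mean in every coordinate. Each term of the first s, satisfies $c(h_j-x_j)\le0$. Monotonicity, subadditivity and Jensen's inequality now give
$$c(\mathbb EX'-\mathbb EX)\le0,\qquad c(\bar h(\omega)-\mathbb EX')\le0 .$$
Subadditivity yields the budget constraint, and $\bar h\ge0$ is immediate. Since $\mathbf 1'a\le c(a)$, the first inequality also gives
$$\bar w(\omega)=\mathbf 1'\mathbb EX\ge\mathbf 1'\mathbb EX'=Kw^*(\omega).\qquad\square$$

**Proof of Proposition 3.2.** Part 2 follows from (4) and $kq\le1/2$.

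For part 3, take $\iota\in\{1+\beta,-p-\beta\}$. Let $X_i$ be the supremum, during episode $i$, of the $\iota$th power of wealth divided by its value at the start of that episode. By Proposition 2.1(4) and inequality (4),
$$\mathbb E[X_1\cdots X_j;\ \text{episode }j\text{ occurs}]\le C^j(kq)^{j-1}.$$
Summing over $j$ proves part 3 when $C_1\ge2C$.

For part 1, let $u_j(z,x)$ be the simulated investor's expected disutility when the simulation is stopped after at most $j$ episodes. We claim that
$$u_j\le v+\varepsilon(v+\Delta).$$
This holds for $u_1=v$. Suppose that it holds for $u_j$.

Write $\underline v(y)=\inf_{x'}v(y,x')$. Proposition 2.1(2) gives $v(y,x')\le\underline v(y)+\mu\Delta$, so
$$u_j(y,x')\le3\mu\,(\underline v(y)+\Delta).$$
In the first episode, let $\sigma_y$ be the first visit to $y$, and put
$$b_y=\mathbb E[w_{\sigma_y}^{-p};\ y\text{ is visited}].$$
The inequalities $w_t^{-p}\le\mathbb E_tw_{\rm end}^{-p}\le\mu w_t^{-p}$ give
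$$b_y\le\mu,\qquad \mathbb E[w_{\rm end}^{-p};\ y\text{ is visited}]\le\mu b_y .$$
Proposition 2.1(3) gives $b_y\underline v(y)\le v(z,x)$. Using (4) and the identity for $d(ab)$, we obtain
$$\begin{aligned}
u_{j+1}(z,x)&\le v(z,x)+q\sum_{y\in Z}\mu b_y\cdot3\mu\,(\underline v(y)+\Delta)\\
&\le v(z,x)+3\mu^3kq\,(v(z,x)+\Delta).
\end{aligned}$$
The claim follows when $C_1\ge3\mu^3$.

Since $d(w)\ge1-w$, part 3 and Fatou's lemma give the same bound for the complete simulation. Conditional on the real problem ending after $\omega$, the simulated word has law $K(\omega,\cdot)$. Proposition 3.1 and Jensen's inequality therefore transfer the bound to $\bar h$. □

### A.2. Proofs for Section 4 and the Main Result

**Proof of Proposition 4.1.**

*Part 1.* Let $\Pi$ be the spectral projection of $G$ for $[\zeta^2,1]$. Since $G=KK^*$,
$$\|(I-\Pi)K\|^2=\|(I-\Pi)G(I-\Pi)\|\le\zeta^2 .$$
Take $a=G^{-J/2}\Pi Kf$, where the inverse is taken on the range of $\Pi$.

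*Part 2.* We realize $G^J$ as a line of $J$ inserters alternating with $J$ scanners. A source feeds the outcomes of $\omega$, followed by an end marker, into the first inserter. An inserter is *ready* when it has finished inserting loops at its current node. Initially no inserter is ready.

Repeat the following step. If some inserter is not ready, select the one farthest downstream. It flips its next flag or, if it is inside a loop, emits a freshly drawn symbol. If all inserters are ready, the source emits its next symbol.

An emitted symbol passes through the ready inserters downstream, and those it passes cease to be ready. It is stopped by the first scanner that is skipping, or that is free and raises its flag. If no scanner stops it, call it *cleared*. Cleared outcomes form the output. The run accepts if the end marker is cleared, and it stops if any scanner rejects.

Each component applies its own rule to its own input, with independent randomness. The run therefore accepts with output $\upsilon$ with probability $G^J(\omega,\upsilon)$. It has two further properties.

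- Conditional on the past, an outcome emitted by the source is cleared with probability at most $(1-q)^J$.
- Whether a fresh symbol is cleared can be decided before its value is drawn, because this depends only on the scanners' modes and flags. Conditional on the past and on being cleared, it equals a specified outcome $e$ with probability at most $Q(e)$.

Let $|\omega|=t<H$. Fix sets $A,A'\subseteq\{1,\dots,t\}$ of the same size $s$. Consider the event that the run accepts with output $\omega$, and that the cleared source outcomes have input positions $A$ and output positions $A'$.

Start a process at one and update it as follows. When the source emits an outcome with position in $A$, multiply by $(1-q)^{-J}$ if it is cleared, and by zero otherwise. When a fresh symbol is cleared for an output position $j\in\{1,\dots,t\}\setminus A'$, multiply by $1/Q(\omega_j)$ if it equals $\omega_j$, and by zero otherwise.

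The two properties make this process a nonnegative supermartingale. The event therefore has probability at most
$$(1-q)^{Js}\prod_{j\notin A'}Q(\omega_j).$$
For each $A'$ there are at most $t^s$ choices of $A$. Summing gives
$$m(\omega)\Gamma(\omega,\omega)=G^J(\omega,\omega)\le\prod_{j=1}^t\big(Q(\omega_j)+t(1-q)^J\big).$$
Now sum over paths of length $t$, one outcome at a time. The result is at most
$$\big(1+St(1-q)^J\big)^t\le(1+1/H)^H\le3 .$$
Summing over $t<H$ proves part 2.

*Part 3.* Stop the run as soon as its output disagrees with $\upsilon$. The run is then a finite Markov chain. Its state records the input and output positions and, for each component, its mode, its current market state, and the origin of any loop in progress.

There are at most $(H+2)^2(2k)^{O(J)}$ such states. Their transition probabilities are found by enumerating the flags and the emitted symbol. The quantity $G^J(\omega,\upsilon)$ is an absorption probability, so it can be computed by solving a linear system. □

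**Proof of Proposition 4.2.** We always have $Y\le Y_0$. This settles the case in which the path reaches length $H$.

Suppose that the problem ends at $t<H$. If $V\ge\varphi/2$, or if $\mathbf 1'y_s\le2\varphi$ for some $s\le t$, then
$$F(g)\ge U-H\log R\ge Y_0 .$$

In the remaining case, put $h_s=g_s^+$, $x_0=x$ and $x_s=r_s\cdot h_{s-1}$. Then $x_s\ge y_s$. Let $V_s$ be the $s$th summand of $V$. Monotonicity and subadditivity give
$$c(h_s-x_s)\le V_s,\qquad c(-x_s)\le-(1-\delta)\mathbf 1'x_s\le-\varphi .$$
For $\lambda_s=1-V_s/\varphi\in[1/2,1]$, convexity implies
$$c(\lambda_sh_s-x_s)\le\lambda_sV_s-(1-\lambda_s)\varphi\le0 .$$
By induction, the investor's actual post-trade holdings at date $s$ are a multiple of $h_s$, with multiplier at least
$$\prod_{j\le s}\lambda_j\ge1-V/\varphi .$$
Thus $W_s\ge(1-V/\varphi)\mathbf 1'y_s>\varphi$ for all $s\le t$, and the attempt does not fail.

The derivative of $y\mapsto d(e^y)$ has magnitude at most $\varphi^{-p}$ where $e^y\ge\varphi$. Also, $-\log(1-V/\varphi)\le2V/\varphi$. Therefore
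$$Y\le d(\mathbf 1'y_t)+2\varphi^{-p-1}V\le F(g).\qquad\square$$

**Proof of Theorem 2.2.** Put $\varepsilon_1=\varepsilon/(\bar L+1)$ and $\eta=\varepsilon_1\delta/6$. Choose $q$ by applying Proposition 3.2 with accuracy $\varepsilon_1/(6\mu)$. Fix the initial condition of an attempt, and abbreviate $L(z,x)$ and $v(z,x)$ to $L$ and $v$. Since $v\le\mu L$ and $\Delta\le3\delta$,
$$\mathbb E\,d(\bar w_{\rm end})\le v+\tfrac12\varepsilon_1(L+\delta). \tag{8}$$

*Step 1: The averaged strategy as a plan.* Take $H=\lceil(p+2)T\log(1/\varphi)\rceil$. Then
$$\mathbb P(\vartheta\ge H)\le\varphi^{p+2},\qquad U\le C\varphi^{-p}T\log(1/\varphi).$$
For $g=\bar h$, we have $V=0$ and $\mathbf 1'y_s=\bar w_s\le R^s$. In particular, $\tilde d(\bar w_s)\le d(\bar w_s)$ for $s<H$. Propositions 3.1 and 3.2(3), with the inequalities of Jensen and Markov, give
$$\mathbb P(\vartheta\ge s,\ \bar w_s<3\varphi)\le C\varphi^{p+\beta}.$$
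Using $d(\bar w_{\rm end})\ge-\vartheta\log R$ on the event $\{\vartheta\ge H\}$, we obtain
$$\begin{aligned}
\mathbb E\,F(\bar h)-\mathbb E\,d(\bar w_{\rm end})
&\le\big(Y_0+(H+T)\log R\big)\varphi^{p+2}+CUH\varphi^{p+\beta}\\
&\le CT^2\varphi^\beta\log^2(1/\varphi).
\end{aligned}$$
Choose $\varphi=N^{-C}$ so that the last expression is at most $\eta$. Then $H\le N^C$. By (6), $F$ is Lipschitz in the Euclidean norm of $(g_0,\dots,g_{t-1})$, with a constant $M\le N^C$.

*Step 2: Approximation in the kernel space.* Let $f=h^*$ on words that have at most $j_0$ jumps and satisfy $\|h^*\|_1\le B$. Let $f=0$ on all other words.

The words with exactly $j$ jumps have total $m'$-weight at most $Tk^j$. Indeed, each completed episode has total weight one and has $k$ possible jump destinations, while the last episode has total weight at most $T$. Hence
$$\|f\|\le B_1:=B\sqrt{T(2k)^{j_0}} .$$
Take $J=2\lceil q^{-1}\log(SH^2)\rceil$, and let $a^\circ$ be given by Proposition 4.1(1). Parts 2 and 3 of Proposition 3.2 and the Cauchy–Schwarz inequality give
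$$\sum_{|\omega|<H}m(\omega)\,\big\|(G^{J/2}a^\circ)(\omega)-\bar h(\omega)\big\|_2
\le CHB^{-\beta}+HB\,2^{-j_0}+\sqrt T\,\zeta B_1 .$$
Choose $B$, $j_0$ and $\zeta$ in that order, so that each term is at most $\eta/(3M)$. We can do so with
$$B\le N^C,\qquad j_0\le C\log N,\qquad \log(1/\zeta)\le C\log(2k)\log N .$$
It follows that $\mathbb E\,F(G^{J/2}a^\circ)\le\mathbb E\,F(\bar h)+\eta$ and
$$\|a^\circ\|\le A:=\zeta^{-J}B_1\le\exp\big(C\varepsilon^{-1}k\log(2k)\log^2N\big).$$

*Step 3: Optimization.* The function $\Psi(a)=\mathbb E\,F(G^{J/2}a)$ is convex. To estimate a subgradient, draw a path until it ends or reaches length $H$. In the latter case, use zero. Otherwise use
$$\xi=\sum_{s<t}b_s\Phi_{\omega^s},$$
where $\omega^s$ is the prefix of length $s$ and $(b_s)$ is a subgradient of (6). By the Cauchy–Schwarz inequality and Proposition 4.1(2),
$$\mathbb E\|\xi\|^2\le M^2\sum_{|\omega|<H}m(\omega)\Gamma(\omega,\omega)\le3HM^2 .$$

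We use the usual averaged subgradient method (Nemirovski et al. 2009). Start from $a_1=0$ and set $a_{i+1}=a_i-\rho\xi_i$. Expanding $\|a_{i+1}-a^\circ\|^2$ and summing shows that the average $\bar a$ of the first $I$ iterates satisfies
$$\mathbb E\,\Psi(\bar a)-\Psi(a^\circ)\le\frac{A^2}{2\rho I}+\frac{3\rho HM^2}{2}.$$
This is at most $\eta$ for $\rho=\eta/(3HM^2)$ and $I=\lceil3HM^2A^2/\eta^2\rceil$.

Each iterate is a combination of at most $IH$ vectors $\Phi_\omega$. By Proposition 4.1(3), computing and evaluating the plan takes no more than the time stated in the theorem. At most one plan is computed in each period.

Combining the three steps with (8) and Proposition 4.2, we obtain
$$\mathbb EY\le v+\varepsilon_1(L+\delta)\le d\big(e^{-L-\varepsilon_1(L+\delta)}\big)\le d(e^{-\bar L-1}). \tag{9}$$
The middle inequality holds because $y\mapsto d(e^{-y})$ has derivative at least one for $y\ge0$.

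*Step 4: Restarts.* Let $\hat v_j(z,x)$ be the expected disutility if the run is stopped at its $j$th failure, with wealth at that time treated as terminal wealth. Thus $\hat v_0=0$.

Suppose that $\hat v_j\le d(e^{-\bar L-1})$ for all initial conditions. Wealth at the first failure is at least $\varphi/(3R)$. Conditional on the history at that failure, the final expected disutility is therefore at most $Y_0$. Hence $\hat v_{j+1}\le\mathbb EY$, and (9) continues the induction.

There are at most $\vartheta$ failures, and disutility is bounded below by $-\vartheta\log R$. Fatou's lemma shows that the full strategy has expected disutility at most $\mathbb EY$. By (9), its loss is at most $L+\varepsilon_1(L+\delta)\le(1+\varepsilon)L+\varepsilon\delta$. □

### A.3. Proof of Theorem 5.1

Fix a power of two $\alpha_0\le1/4$, and let $\alpha\in[\alpha_0,1/2]^Z$. In state $z$, end the current episode with probability $\alpha(z)$. A new episode then starts at the same date and state, with a new chance of ending.

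Each episode is an instance of the model in §2, with $T=1/\alpha_0$. Let $L_\alpha(z)$ be its minimal loss when it starts from cash in state $z$. Put
$$\Lambda=\Delta(2+1/\varepsilon),\qquad \bar L=\Lambda+\Delta\le4\Delta/\varepsilon .$$

*Step 1: Choosing the ending probabilities.* The function $L_\alpha$ is nonincreasing in $\alpha$, because $-\log w$ is a submartingale and a larger $\alpha$ can be coupled to stop it earlier.

It is also continuous in $\alpha$. To see this, note that strategies that do not discard money have uniformly bounded increments in log wealth. Episode lengths have uniformly geometric tails, so the expected losses of these strategies are equicontinuous in $\alpha$.

Apply Brouwer's theorem to the map that projects $\alpha+L_\alpha-\Lambda\mathbf 1$ onto $[\alpha_0,1/2]^Z$. At a fixed point,
$$L_\alpha(z)>\Lambda\ \Rightarrow\ \alpha(z)=\tfrac12,\qquad \alpha(z)>\alpha_0\ \Rightarrow\ L_\alpha(z)\ge\Lambda .$$
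If $\alpha(z)=1/2$, holding $\theta_z$ for one period and then continuing optimally gives
$$L_\alpha(z)\le\tfrac12\big(2\Delta+\max_yL_\alpha(y)\big).$$
A maximum exceeding $\Lambda$ would therefore be at most $2\Delta$, a contradiction. Thus $L_\alpha\le\Lambda$. By Proposition 2.1(2), $\bar L$ bounds the minimal episode loss from every initial condition.

*Step 2: Counting episodes.* Let $\nu(z)$ be the expected number of episodes that begin in state $z$ before date $\tau$. Then
$$\nu(z)=\mathbf 1\{z=z_0\}+\frac{\alpha(z)}{1-\alpha(z)}\sum_{t<\tau}\mathbb P(z_t=z).$$
Put $|\nu|=\sum_z\nu(z)$ and $A=\sum_z\nu(z)L_\alpha(z)$.

Follow an optimal $\tau$-period strategy and then finish the last episode optimally. The total expected loss is at most $L_\tau+\bar L$. An episode that starts in $z$ contributes a conditional expected loss of at least $L_\alpha(z)-\Delta$. Hence
$$A\le L_\tau+\bar L+\Delta|\nu| . \tag{10}$$

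Let $Z_1=\{z:\alpha(z)>\alpha_0\}$. By parts 2 and 3 of Proposition 2.1, an episode starting in $z$ visits $Z_1$ with probability at most $L_\alpha(z)/(\Lambda-\Delta)$. The expected number of endings outside $Z_1$ before date $\tau$ is at most $2\alpha_0\tau$. Therefore
$$|\nu|\le1+2\alpha_0\tau+\frac{A}{\Lambda-\Delta}.$$
Substituting (10) and rearranging gives
$$\Delta|\nu|\le\varepsilon L_\tau+6\Delta+4\Delta\alpha_0\tau . \tag{11}$$

Round each $\alpha(z)$ up to a power of two, obtaining $\alpha'$. The bound $\bar L$ remains valid, and $\nu'\le4\nu$. Inequality (10) also holds for $\alpha'$.

*Step 3: The episodic strategy.* In each episode under $\alpha'$, use the strategy of Theorem 2.2 and convert to cash at the end. An episode starting in $z$ then has expected loss at most $(1+\varepsilon)L_{\alpha'}(z)+2\Delta$. Stopping at date $\tau$, before the last episode finishes, cannot increase the expected loss. By (10) and (11), the loss through date $\tau$ is at most
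$$(1+\varepsilon)(L_\tau+\bar L)+4\Delta|\nu'|
\ \le\ (1+17\varepsilon)L_\tau+\frac{104\Delta}{\varepsilon}+64\Delta\alpha_0\tau . \tag{12}$$
The vector $\alpha'$ does not depend on $\tau$ once $\alpha_0$ is fixed.

*Step 4: Finding the ending probabilities.* There are at most $(\log_2(1/\alpha_0))^k$ vectors whose coordinates are powers of two in $[\alpha_0,1/2]$. Run the episodic strategy for each, always with the parameter $\bar L$. Every candidate is feasible and obeys the same time bound, even when $\bar L$ is not a valid loss bound for that candidate.

For part 1, take $\alpha_0\in[1/(8\tau),1/(4\tau)]$. Estimate each candidate's $\tau$-period loss to within $\delta$ by simulation, and select the smallest estimate.

For part 2, if $\Delta\le\eta$, rebalancing to $\theta_z$ in every period already loses at most $\eta$ per period. Otherwise $\delta\ge\eta/3$, and we take $\alpha_0\in[\eta/400,\eta/200]$. Let $\pi$ be the stationary distribution of the chain. A candidate's long-run loss rate is
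$$\sum_z\pi(z)\,\frac{\alpha(z)}{1-\alpha(z)}\,\lambda_\alpha(z),$$
where $\lambda_\alpha(z)$ is its expected loss in one episode starting in $z$. The weights sum to at most one. Compute $\pi$ by linear algebra, estimate each $\lambda_\alpha(z)$ to within $\eta/4$, and select the smallest estimated rate. By (12), the selected rate is at most $(1+17\varepsilon)\ell+\eta$.

In both cases, the change in log wealth per period is bounded in terms of $R$. Chebyshev's inequality and a union bound therefore make all the estimates accurate with probability at least $0.99$, within the stated running times. Replacing $\varepsilon$ by $\varepsilon/17$ completes the proof. □
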